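\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sn}{sn}

\begin{document}

\title*{Lower bounds for model reduction of 3D linear magneto-quasistatic field problems in circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{We ask how many states a reduced magneto-quasistatic model needs to reproduce the Joule losses, or the current in every passive external circuit, with relative error $\eps$ up to a frequency $\omega_*$. We consider polyhedral two-material devices with $m$ windings, every combination of which induces eddy currents, discretized by edge elements on quasi-uniform meshes of size $h$. For the losses, the minimal order is asymptotic to $m\,c(\eps)\log\min\{\omega_*,h^{-2}\}$. We determine $c(\eps)$ exactly for every $0<\eps<1$. It does not depend on the device. For the circuit current, we determine the constant up to $O(\eps^2)$. Lyapunov-based balanced truncation needs an order proportional to $\log^2\omega_*$ for either task when $\omega_*\le h^{-2}$ is large. Finally, we show that a passivity-preserving projection with geometric shifts attains the optimal constant up to $O(\eps)$, and we prove a circuit-independent error bound for positive real balanced truncation.}

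\section{Introduction}

Field models of transformers, inductors and heating coils are usually embedded in electrical circuits, often resonant ones, and the designer is interested in the resulting currents and losses. A reduced-order model that is computed once and then passed to a circuit simulator should therefore be accurate whichever circuit it meets.

Kerler-Back and Stykel \cite{KS} developed a Lyapunov-based balanced truncation method for finite element (FEM) models of 3D linear magneto-quasistatic (MQS) devices. It preserves passivity and has an $\mathcal H_\infty$ error bound. This bound refers to windings driven by ideal voltage sources. In this paper, we determine how far it can be strengthened to a relative bound on the losses, or on the current in an arbitrary passive circuit, and at what cost in states.

Let $\omega_*\le\infty$ be the largest frequency of interest, $h$ the mesh size, and $\kappa=\min\{\omega_*,h^{-2}\}$. Consider a polyhedral two-material device on quasi-uniform meshes, in which every combination of the $m$ winding currents induces eddy currents. We prove that the least order of a linear time-invariant model reproducing the losses with relative error $\eps\in(0,1)$ is
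\begin{equation}\label{eq:law}
\Bigl(\frac{m}{2\pi}\,\frac{\mathsf K(k')}{\mathsf K(k)}+o(1)\Bigr)\log\kappa,
\qquad\text{where}\quad
\frac{(3-k')^3(1+k')}{16\,k'^3}=\Bigl(\frac{1+\eps^2}{1-\eps^2}\Bigr)^2,
\end{equation}
as $\kappa\to\infty$. Here $\mathsf K$ is the complete elliptic integral of the first kind and $k^2+k'^2=1$. Accuracy in all passive circuits increases the constant by at most $O(\eps^2)$. In particular, no mesh-independent order suffices on the whole frequency axis. The method of \cite{KS} needs an order proportional to $\log^2\omega_*$ for large $\omega_*\le h^{-2}$. The shifted linear systems it solves can, however, be used to build a nearly optimal passive model.

Ladder networks with geometrically graded elements are a familiar engineering model of the skin effect \cite{KN}, and error estimators for Cauer ladders are given in \cite{HCIH}. Upper bounds of order $\log\kappa\,\log(1/\eps)$, for other error measures, are known from the rational approximation of Markov functions \cite{BBL,BR}. Our comparison function is the periodic version of Zolotarev's approximation to the square root \cite{Akh}, and our lower bound is a matrix form of de la Vall\'ee Poussin's alternation argument. Skin effect expansions for smooth conductors can be found in \cite{HJN,Per}. We need only the leading term, but we need it on polyhedra and uniformly in the mesh. The use of non-Euclidean distances between impedances goes back to circuit theory, see \cite{Hel}. We are not aware of earlier lower bounds for the loss or circuit errors of discretized field models.

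\section{Model Problem}

As in \cite{KS}, the vector potential $\bA$, the winding currents $\iota(t)\in\mathbb R^m$ and the voltages $u(t)\in\mathbb R^m$ satisfy
\[
\sigma\,\partial_t\bA+\nabla\times\nu\,\nabla\times\bA=\chi\iota\ \text{ in }\Omega,
\qquad
\int_\Omega\chi^T\partial_t\bA\,{\rm d}\xi+R\iota=u,
\]
with $\bA(t)\in H_0({\rm curl},\Omega)$ and $R=R^T>0$. The bounded domain $\Omega\subset\mathbb R^3$ contains the closure of the conductor $\Omega_1$. We set $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline\Omega_1$. The conductivity $\sigma$ equals a constant $\sigma_1>0$ in $\Omega_1$ and vanishes in $\Omega_2$. The reluctivity $\nu\ge\nu_0>0$ is bounded. The winding function $\chi=\nabla\times\gamma$, with $\chi,\gamma\in L^2$, has linearly independent columns supported in $\Omega_2$.

Our asymptotic results require two further assumptions.
\begin{description}
\item[(A1)] The sets $\Omega$ and $\Omega_1$ are Lipschitz polyhedra, and $\nu$ equals a constant $\nu_i$ in $\Omega_i$. The tetrahedral meshes resolve $\Gamma$ and are shape regular and quasi-uniform, with sufficiently small size $h$.
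\item[(A2)] Every nonzero vector of winding currents induces eddy currents. Equivalently, the matrix $G$ in \eqref{eq:G} below is positive definite.
\end{description}
Generic constants $c,C>0$ may depend on the device and the mesh regularity, but not on $h$ or on any frequency.

\subsection{FEM Discretization}

Let $V_h\subset H_0({\rm curl},\Omega)$ be the lowest-order N\'ed\'elec space. The discrete equations read
\[
M\dot a=-Ka+X\iota,\qquad X^T\dot a+R\iota=u,\qquad y=\iota .
\]
We partition $a$ into the edges in $\overline\Omega_1$ and the remaining ones. As in \cite[Sections 2 and 3]{KS}, we have $M={\rm diag}(M_{11},0)$ with $M_{11}>0$ and $K=K^T\ge0$, and $X_2$ has full column rank with ${\rm im}\,X_2\subset{\rm im}\,K_{22}$. Put
\[
L=X_2^TK_{22}^+X_2^{}>0,\qquad S=K_{11}-K_{12}K_{22}^+K_{21},\qquad Y=X_1-K_{12}K_{22}^+X_2 .
\]
Block elimination shows that the transfer function $H$ from $u$ to $y$ is the inverse of the impedance
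\begin{equation}\label{eq:foster}
Z(s)=R+sL+F(s),\qquad F(s)=sY^T(sM_{11}+S)^{-1}Y=\sum_j\frac{s}{s+x_j}\,W_j,
\end{equation}
with nonzero real matrices $W_j=W_j^T\ge0$. For $s>0$ and $\iota\in\mathbb R^m$, define
\[
q_s(v)=\int_\Omega\nu|\nabla\times v|^2+s\sigma|v|^2\,{\rm d}\xi,\qquad
\Phi_s(v)=2\int_\Omega\chi\iota\cdot v\,{\rm d}\xi-q_s(v).
\]
Then
\begin{equation}\label{eq:var}
\iota^T\bigl(L+s^{-1}F(s)\bigr)\iota=\max_{v\in V_h}\Phi_s(v),\qquad
\iota^TL\iota=\max_{v\in V_h,\ v|_{\Omega_1}=0}\Phi_s(v).
\end{equation}
Since $\chi=\nabla\times\gamma$, these maxima are at most $\nu_0^{-1}\|\gamma\iota\|_\Omega^2$. Hence all $x_j$ are positive and $\|Z'(0)\|\le C$. Under (A1), the inverse inequality gives $S\le K_{11}\le Ch^{-2}M_{11}$, so that $x_j\le Ch^{-2}$.

\subsection{Error Measures}

A \emph{reduced model of order $\ell$} is a real rational $m\times m$ matrix $\tilde H$ of McMillan degree at most $\ell$. This covers every descriptor system with $\ell$ states. We require neither stability nor symmetry. The impedance $\tilde Z=\tilde H^{-1}$ has the same degree. If it has the form \eqref{eq:foster}, then the model is passive.

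The Hermitian part of $Z(i\omega)$ is the nondecreasing function
\[
P(\omega)=R+\sum_j\frac{\omega^2}{\omega^2+x_j^2}\,W_j,\qquad\omega\ge0,
\]
and $|y|_P^2=y^*P(\omega)y$ is the Joule loss caused by a current with phasor $y$. Let $\tilde P(\omega)$ be the Hermitian part of $\tilde Z(i\omega)$. We define the \emph{loss error} and the \emph{circuit error} by
\[
\cE_1(\omega)=\|P^{-1/2}(\tilde P-P)P^{-1/2}\|,\qquad
\cE_2(\omega)=\|P^{-1/2}(\tilde Z-Z)(i\omega)P^{-1/2}\|.
\]
Both are set to $\infty$ if $\det\tilde H\equiv0$. Clearly $\cE_1\le\cE_2$. The next lemma explains the second name.

\begin{lemma}\label{lem:circuit}
Let $\omega>0$ and $\cE_2(\omega)<\infty$. Connect both models to a circuit with source $u_0$ and impedance $Z_c$, where $Z_c^{}+Z_c^*\ge0$, so that
$(Z(i\omega)+Z_c)y=u_0=(\tilde Z(i\omega)+Z_c)\tilde y$. Then
\[
|y-\tilde y|_P\le\cE_2(\omega)\,|\tilde y|_P .
\]
Equality holds with $\tilde y\neq0$ for some source and a purely capacitive circuit.
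\end{lemma}

\begin{proof}
We have $(Z+Z_c)(y-\tilde y)=(\tilde Z-Z)\tilde y$. Multiplying by $(y-\tilde y)^*$ and taking real parts gives the inequality. The capacitive impedance $Z_c(s)=s^{-1}\omega\,{\rm Im}\,Z(i\omega)$ satisfies $Z+Z_c=P$ at $s=i\omega$. For this circuit, equality holds if $P^{1/2}\tilde y$ is a maximizing vector for the norm defining $\cE_2$.
\end{proof}

For $\omega_*\in[1,\infty]$ and $i=1,2$, let $\ell_i(\eps)$ be the least order of a reduced model with $\cE_i(\omega)\le\eps$ for all $\omega\le\omega_*$.

\section{Properties of the FEM Model}

In this section, we assume (A1) and show that $F(s)$ is close to a fixed matrix times $\sqrt s$ as long as the mesh resolves the skin depth.

\subsection{Surface Currents}

For $\iota\in\mathbb R^m$, let $\bH$ be the $L^2(\Omega_2)$-orthogonal projection of $\gamma\iota$ onto the closed subspace $\nabla\times H_0({\rm curl},\Omega_2)$. Write $\bH=\nu_2\nabla\times\bA_\infty$ with a divergence-free $\bA_\infty\in H_0({\rm curl},\Omega_2)$, extended by zero to $\Omega_1$. This is the field around a perfect conductor. It satisfies $\nabla\times\bH=\chi\iota$ and $\nabla\cdot\bH=0$ in $\Omega_2$, and $\bH$ has zero normal trace.

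On a Lipschitz polyhedron, an $L^2$ field with $L^2$ curl and divergence and with zero normal or tangential trace lies in $H^{1/2+\beta}$ for some $\beta\in(0,1/2)$, see \cite[Proposition~3.7]{ABDG}. This applies to $\bA_\infty$ and $\bH$. By the regular decomposition \cite{Hip}, $\bH=z+\nabla p$ with $z,p\in H^1(\Omega_2)$, and then $p\in H^{3/2+\beta}(\Omega_2)$. Extending $z$ and $p$, we may assume that
\[
\bH\in H^{1/2+\beta}(\mathbb R^3),\qquad\nabla\times\bH\in L^2(\mathbb R^3).
\]

Let $n$ be the normal on $\Gamma$ pointing into $\Omega_1$. We define the surface current $\bJ$ and the symmetric matrix $G$ by
\begin{equation}\label{eq:G}
\bJ=n\times\bH|_\Gamma,\qquad\iota^TG\iota=(\sigma_1\nu_1)^{-1/2}\|\bJ\|_\Gamma^2 .
\end{equation}
With $\Phi_\infty=\nu_2^{-1}\|\bH\|_{\Omega_2}^2$, we have for all $v\in H_0({\rm curl},\Omega)$
\begin{equation}\label{eq:shift}
\Phi_s(\bA_\infty+v)=\Phi_\infty+2j(v)-q_s(v),\qquad
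j(v)=\int_{\Omega_2}(\nabla\times\bH)\cdot v-\bH\cdot(\nabla\times v)\,{\rm d}\xi .
\end{equation}
Green's formula gives $j(v)=(\bJ,v)_\Gamma$ for piecewise smooth $v$, and $j(v)=0$ if $v|_{\Omega_1}=0$. Thus $G\iota=0$ holds exactly when $\bA_\infty$ maximizes $\Phi_s$, that is, when $\iota$ induces no eddy currents.

\subsection{Skin Effect}

\begin{theorem}\label{th:skin}
Assume {\rm(A1)}. There is $\alpha\in(0,1/2]$ such that, with $\vartheta(\omega)=\omega^{-\alpha}+(h^2\omega)^\alpha$,
\begin{align}
\|s^{-1/2}F(s)-G\|&\le C\vartheta(|s|)&&\text{for }\arg s\in\{0,\pi/2\},\label{eq:skin}\\
\|F(s)\|&\le C\min\{|s|,|s|^{1/2},h^{-1}\}&&\text{for }|\arg s|\le3\pi/4.\label{eq:Fbound}
\end{align}
Moreover, $\|L^{-1}\|\le C$.
\end{theorem}

\begin{proof}
Let first $1\le s\le h^{-2}$ and $|\iota|=1$. Introduce the skin depth $\delta=(\nu_1/(\sigma_1s))^{1/2}$ and the bounded quantity $\tau=\delta+h/\delta$. Note that $s^{-1/2}\iota^TG\iota=\delta\nu_1^{-1}\|\bJ\|_\Gamma^2$.

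\emph{Upper estimate.} Let $d$ be the distance to $\Gamma$ and $U=e^{-d/\delta}\bH$ in $\Omega_1$. The field equal to $U$ in $\Omega_1$ and to $\bH$ in $\Omega_2$ belongs to $H({\rm curl},\Omega)$. Therefore
$j(v)=\int_{\Omega_1}U\cdot(\nabla\times v)-(\nabla\times U)\cdot v\,{\rm d}\xi$, and Young's inequality gives
\[
2j(v)-q_s(v)\le\nu_1^{-1}\bigl(\|U\|_{\Omega_1}^2+\delta^2\|\nabla\times U\|_{\Omega_1}^2\bigr).
\]
The product rule yields $\delta\|\nabla\times U\|_{\Omega_1}\le\|U\|_{\Omega_1}+C\delta$.

To estimate $\|U\|_{\Omega_1}^2$, we split $\Omega_1$ according to the nearest point of $\Gamma$. If this point is interior to a face, then $d$ is the normal coordinate over that face. Since $H^{1/2+\beta}(\mathbb R^3)\subset C^{0,\beta}(\mathbb R;L^2(\mathbb R^2))$ and $|\bH|=|\bJ|$ on $\Gamma$, these parts contribute at most $\frac\delta2\|\bJ\|_\Gamma^2+C\delta^{1+\beta}$. Otherwise, $d$ is at least the distance to the line through some edge. We then use $H^{1/2+\beta}(\mathbb R^3)\subset L^2(\mathbb R;L^r(\mathbb R^2))$ with $1/r=1/4-\beta/2$. H\"older's inequality in the planes orthogonal to the edge bounds this contribution by $C(\delta^2)^{1-2/r}=C\delta^{1+2\beta}$. Altogether,
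\begin{equation}\label{eq:up}
\max_{V_h}\Phi_s\le\Phi_\infty+\delta\nu_1^{-1}\bigl(\|\bJ\|_\Gamma^2+C\delta^\beta\bigr).
\end{equation}

\emph{Lower estimate.} Let $I_h$ be the edge interpolation operator. The field $e_h=I_h\bA_\infty-\bA_\infty$ vanishes in $\Omega_1$. Since $\bA_\infty$ and its curl lie in $H^{1/2+\beta}(\Omega_2)$, we have $\|\nabla\times e_h\|_\Omega\le Ch^{1/2}$ by \cite[Theorem~5.41]{Monk}. Hence \eqref{eq:var} and \eqref{eq:shift} give
\begin{equation}\label{eq:L}
\Phi_\infty-Ch\le\iota^TL\iota\le\Phi_\infty .
\end{equation}
As $\Phi_\infty$ is a positive definite form in $\iota$, this proves $\|L^{-1}\|\le C$.

Let $0<\varrho\le1$. On each face of $\Gamma$, set $\bJ$ to zero within distance $2\varrho$ of the edges and mollify at scale $\varrho$. Since $\bJ\in H^\beta\subset L^{2/(1-\beta)}$ on the face, the result satisfies $\|\bJ-\bJ_\varrho\|_\Gamma^2\le C\varrho^\beta$. For $\xi\in\Gamma$ and $|t|<c\varrho$, define
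\[
v(\xi+tn)=\bJ_\varrho(\xi)\,\psi(t/\varrho)\,e^{-\max\{t,0\}/\delta},
\]
and put $v=0$ elsewhere. Here $\psi\in C_0^\infty(-c,c)$ satisfies $0\le\psi\le1=\psi(0)$, and $c$ is so small that the supports belonging to different faces are disjoint and meet neither another face nor $\partial\Omega$. The factor $\bJ_\varrho\psi$ has $C^2$ norm at most $C\varrho^{-3}$.

The field $v$ is continuous, and smooth on each tetrahedron. There, $v_h=I_hv$ satisfies $|v-v_h|\le Ch\sup|Dv|$ and $|\nabla\times(v-v_h)|\le Ch\sup|D^2v|$. In $\Omega_1$, we have $|D^iv|\le C\varrho^{-3}\delta^{-i}e^{-d/\delta}$ for $i\le2$. Using $h\le C\delta$ and integrating, we obtain
\begin{gather*}
\max\bigl\{\|v_h\|_{\Omega_1},\ \delta\|\nabla\times v_h\|_{\Omega_1}\bigr\}\le(\delta/2)^{1/2}\bigl(\|\bJ_\varrho\|_\Gamma+C\varrho^{-3}\tau\bigr),\\
\|\nabla\times v_h\|_{\Omega_2}\le C\varrho^{-3},\qquad
|j(v_h)-(\bJ,\bJ_\varrho)_\Gamma|\le C\varrho^{-3}h .
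\end{gather*}
In particular, $q_s(v_h)\le\nu_1\delta^{-1}(\|\bJ_\varrho\|_\Gamma^2+C\varrho^{-6}\tau)$. Now insert $e_h+\delta\nu_1^{-1}v_h$ into \eqref{eq:shift}. The terms containing $e_h$ are bounded by $Ch+C\varrho^{-3}\delta h^{1/2}\le C\varrho^{-3}\delta\tau$. Hence
\begin{equation}\label{eq:low}
\max_{V_h}\Phi_s\ge\Phi_\infty+\delta\nu_1^{-1}\bigl(\|\bJ\|_\Gamma^2-C\varrho^\beta-C\varrho^{-6}\tau\bigr).
\end{equation}
With $\varrho=\min\{1,\tau\}^{1/7}$, the estimates \eqref{eq:up}--\eqref{eq:low} prove \eqref{eq:skin} on $[1,h^{-2}]$ with exponent $\beta/14$.

\emph{Other values of $s$.} For $s>0$ we have $F(s)\le sZ'(0)$. Since $x_j\le Ch^{-2}$, we also have $F(s)\le F(\infty)\le CF(h^{-2})$. This gives \eqref{eq:Fbound} for all $s>0$. It also gives \eqref{eq:skin} for all $s>0$, because $\vartheta\ge1$ outside $[1,h^{-2}]$. The bound \eqref{eq:Fbound} extends to the sector, where $|s+x_j|\ge c(|s|+x_j)$.

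Finally, apply the two-constants theorem to the bounded function $s^{-1/2}F(s)-G$ on $\{\omega/2<|s|<2\omega,\ 0<\arg s<3\pi/4\}$. The harmonic measure of $[\omega/2,2\omega]$ at $i\omega$ does not depend on $\omega$. Thus \eqref{eq:skin} holds at $s=i\omega$ with a smaller exponent.
\end{proof}

Taking real parts in \eqref{eq:skin}, we find
\begin{equation}\label{eq:P}
P(\omega)=\sqrt{\omega/2}\,\bigl(G+O(\vartheta(\omega))\bigr),\qquad\omega\ge1 .
\end{equation}
If (A2) holds, then \eqref{eq:P}, the bound $P\ge R$ and the monotonicity of $P$ imply
\begin{equation}\label{eq:Plow}
P(\omega)\ge c\,\bigl(1+\min\{\omega^{1/2},h^{-1}\}\bigr)I,\qquad\omega\ge0 .
\end{equation}

\section{Minimal Order of Reduced Models}

For $0<k<1$, let $k'=\sqrt{1-k^2}$, $\mathsf K=\mathsf K(k)$, $\mathsf K'=\mathsf K(k')$ and $T=T(k)=2\pi\mathsf K/\mathsf K'$. Define $e_1(k)\in(0,1)$ and $e_2(k)\in(0,\sqrt2)$ by
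\begin{equation}\label{eq:e}
\Bigl(\frac{1+e_1^2}{1-e_1^2}\Bigr)^2=\frac{(3-k')^3(1+k')}{16\,k'^3},\qquad
e_2^2=2\,\frac{1-k'}{1+k'} .
\end{equation}
The functions $T$, $e_1$ and $e_2$ are increasing bijections from $(0,1)$ onto $(0,\infty)$, $(0,1)$ and $(0,\sqrt2)$, respectively. We compare reduced models with the infinite network
\[
f(s)=\frac T\pi\sum_{j\in\mathbb Z}\frac{s\,e^{jT/2}}{s+e^{jT}} .
\]

\begin{lemma}\label{lem:ladder}
There are $c_1\in(0,2]$ and $c_2>0$, depending on $k$, such that
\begin{enumerate}
\item[\rm(a)] $c_1\re f(i\omega)/\sqrt{\omega/2}$ is $T$-periodic in $\log\omega$ with extreme values $1\pm e_1(k)$;
\item[\rm(b)] $|c_2f(i\omega)-\sqrt{i\omega}|\le e_2(k)\sqrt{\omega/2}$ for all $\omega>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Poisson summation and the Fourier series of the Jacobi function $\dn$ give
\[
\frac{f(s)}{\sqrt s}=\sum_{j\in\mathbb Z}\frac{s^{2\pi ij/T}}{\cosh(2\pi^2j/T)}
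=\frac{2\mathsf K}\pi\dn\Bigl(\frac{\mathsf K'}\pi\log s,\,k\Bigr),\qquad|\arg s|<\pi .
\]
For $s=i\omega$, the argument of $\dn$ has imaginary part $\mathsf K'/2$. On this line, $\sn$ traverses the circle of radius $k^{-1/2}$ about the origin \cite{Akh}. Hence $\phi=\dn$ traverses the Cassini oval $|\phi^2-1|=k$, $\re\phi>0$.

(a) Write $e^{i\pi/4}\phi=a+ib$. Then $\re f(i\omega)/\sqrt\omega$ is proportional to $a$, and the oval is given by
\[
(a^2+b^2)^2-4ab+k'^2=0,\qquad a,b>0 .
\]
At the extreme values $a_\pm$ of $a$, the derivative with respect to $b$ vanishes. This means $a^2+b^2=a/b=:\rho$. It follows that $a^2=\rho^3/(1+\rho^2)$ and $\rho^4-(3-k'^2)\rho^2+k'^2=0$. The two positive roots satisfy $\rho_+\rho_-=k'$ and $(1+\rho_+^2)(1+\rho_-^2)=4$. Therefore
\[
2a_+a_-=k'^{3/2},\qquad a_+^2+a_-^2=\tfrac14(3-k')^{3/2}(1+k')^{1/2},
\]
so that $(a_+-a_-)/(a_++a_-)=e_1(k)$. Let $c_1$ be the reciprocal of the midpoint of the range of $\re f(i\omega)/\sqrt{\omega/2}$. This function is positive and has mean one over a period, so $c_1\le2$.

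(b) On the oval, $r=|\phi|$ satisfies $4(\re\phi)^2=r^4+2r^2+k'^2$ and $r^4-2r^2+k'^2\le0$. These relations imply $r^2+k'\le\sqrt{2+2k'}\,\re\phi$. Thus the oval lies in the disc with diameter $[\sqrt{1-k},\sqrt{1+k}]$, whose ratio of radius to centre is $e_2(k)/\sqrt2$. We choose $c_2$ so that the centre is scaled to one.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $G>0$ and $0\le\eta<e_1(k)$. If a reduced model of order $\ell$ satisfies
\begin{equation}\label{eq:sandwich}
(1-\eta)\sqrt{\omega/2}\;G\le\tilde P(\omega)\le(1+\eta)\sqrt{\omega/2}\;G
\end{equation}
on an interval $[a,b]\subset(0,\infty)$, then
\[
\ell\ge\frac mT\Bigl(\log\frac ba-4\log\frac{3(2+T)}{e_1(k)-\eta}\Bigr)-4m .
\]
\end{lemma}

\begin{proof}
Let $\sqrt t=3(2+T)/(e_1-\eta)$. In the series for $c_1\re f(i\omega)$, keep the terms with $a/t\le e^{jT}\le bt$, and call their sum $p(\omega)$. Their number is $N\le T^{-1}\log(t^2b/a)+1$. Bounding the two tails by geometric series, we get on $[a,b]$
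\[
\frac{|c_1\re f(i\omega)-p(\omega)|}{\sqrt{\omega/2}}\le\frac{2(2+T)}{\sqrt t}<e_1-\eta .
\]
By Lemma~\ref{lem:ladder}(a), the Hermitian matrix $Q(\omega)=\tilde P(\omega)-p(\omega)G$ is alternately positive and negative definite at $2N_0$ points of $[a,b]$, where $N_0=\lfloor T^{-1}\log(b/a)\rfloor$.

Between two consecutive points, each of the $m$ ordered eigenvalues of $Q$ vanishes. The order of a zero of $\det Q$ is at least the nullity of $Q$ there. Since $Q(-\omega)=Q(\omega)^T$, the nonzero rational function $\det Q$ thus has at least $2m(2N_0-1)$ zeros.

On the other hand, $\tilde P(\omega)=\frac12(\tilde Z(i\omega)+\tilde Z(-i\omega)^T)$. Hence $Q$, and so $\det Q$, has McMillan degree at most $2\ell+2mN$. It follows that $\ell\ge m(2N_0-1-N)$, which gives the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $0<\eps<1$, and define $k_1,k_2$ by $e_i(k_i)=\eps$. Then, as $\kappa=\min\{\omega_*,h^{-2}\}\to\infty$,
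\[
\lim\frac{\ell_1(\eps)}{\log\kappa}=\frac m{T(k_1)}
\le\liminf\frac{\ell_2(\eps)}{\log\kappa}
\le\limsup\frac{\ell_2(\eps)}{\log\kappa}\le\frac m{T(k_2)} .
\]
The upper bounds are attained by passive models of the form \eqref{eq:foster} with the original $R$ and $L$. Moreover,
\begin{equation}\label{eq:asy}
\frac1{T(k_i)}=\frac1{\pi^2}\log\frac{2\sqrt2}\eps+O(\eps^2),\qquad\eps\to0,\quad i=1,2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $k>k_1$ and $\eta\in(\eps,e_1(k))$. By \eqref{eq:P}, there is $t$, independent of $\kappa$, such that $\cE_1\le\eps$ implies \eqref{eq:sandwich} on $[t,\kappa/t]$. Lemma~\ref{lem:alt} gives
\[
\ell_2(\eps)\ge\ell_1(\eps)\ge m\,T(k)^{-1}\log\kappa-O(1).
\]
Now let $k\downarrow k_1$.

\emph{Upper bound.} Fix $i\in\{1,2\}$ and $k<k_i$. Constants may now depend on $k$. Write $F$ and $F_*=c_ifG$ as integrals of $s/(s+x)$ against positive semidefinite matrix measures $\mu$ and $\mu_*$. Since $\mu((0,x])\le2F(x)$, and likewise for $\mu_*$, we have
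\begin{equation}\label{eq:mass}
\tr(\mu+\mu_*)((0,x])\le C\sqrt x,\qquad x>0 .
\end{equation}
We pass slowly from $\mu$ to $\mu_*$ and back. For a large parameter $t$, let
\[
\theta(x)=\max\bigl\{0,\min\{1,\,t^{-1}\log x,\,t^{-1}\log(\kappa/x)\}\bigr\},
\]
and let $\hat F$ be the function belonging to $(1-\theta)\mu+\theta\mu_*$. At $s=i\omega$,
\[
\hat F-F=\theta(\omega)(F_*-F)+\int\frac s{s+x}\bigl(\theta(x)-\theta(\omega)\bigr)\,{\rm d}(\mu_*-\mu)(x).
\]
We have $|s/(s+x)|\le\min\{1,\omega/x\}$ and $|\theta(x)-\theta(\omega)|\le t^{-1}|\log(x/\omega)|$. Summing over dyadic intervals with \eqref{eq:mass}, we bound the integral by $C\sqrt\omega/t$. For $\omega\ge\kappa$, it is also bounded by $\int\theta\,{\rm d}\tr(\mu+\mu_*)\le C\sqrt\kappa/t$. By \eqref{eq:Plow}, it therefore contributes at most $C/t$ to $\cE_i$.

The first term vanishes unless $1\le\omega\le\kappa$. In this range, \eqref{eq:skin}, \eqref{eq:P} and \eqref{eq:Plow} give
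\[
P^{-1/2}(F_*-F)P^{-1/2}=\frac{c_if(i\omega)-\sqrt{i\omega}}{\sqrt{\omega/2}}\,I+O(\vartheta(\omega)).
\]
Since $\theta\vartheta\le C/t$, Lemma~\ref{lem:ladder} shows that $R+sL+\hat F$ has error $\cE_i\le e_i(k)+C/t$.

It remains to compress $(1-\theta)\mu$, which vanishes on $[e^t,\kappa e^{-t}]$. We do this in three steps, using \eqref{eq:mass}.
\begin{itemize}
\item Delete its atoms below $e^{-t}$. This changes $\hat F(i\omega)$ by at most $Ce^{-t/2}$.
\item Delete its atoms above $\kappa e^t$. For large $t$, there are none if $\kappa=h^{-2}$. Otherwise $\omega\le\omega_*=\kappa$, and the change is at most $C\sqrt\omega\,e^{-t/2}$.
\item Move each remaining atom to the nearest point $e^{j/t}$, $j\in\mathbb Z$. The change is at most $C\|F(\omega)\|/t$, and $O(t^2)$ atoms are left.
\end{itemize}
By \eqref{eq:Fbound} and \eqref{eq:Plow}, the resulting model still has $\cE_i\le e_i(k)+C/t$. This is less than $\eps$ for a fixed large $t$. The model has the form \eqref{eq:foster} and order at most $m\,T(k)^{-1}\log\kappa+O(t^2)$. Now let $k\uparrow k_i$.

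Finally, \eqref{eq:e} gives $k_i=\sqrt2\,\eps\,(1+O(\eps^2))$. Together with $\pi\mathsf K'/\mathsf K=2\log(4/k)+O(k^2)$, this proves \eqref{eq:asy}.
\end{proof}

For example, an accuracy of one per cent in either sense asymptotically costs about $1.32$ states per winding and frequency decade, whatever the shape and the material constants. We do not determine the $O(\eps^2)$ term for the circuit error.

\section{Balanced Truncation Model Reduction}

We now examine the method of \cite[Section~4]{KS} with exact Gramians. The transfer function has a minimal balanced realization
\[
H(s)=B^T(sI+A)^{-1}B,\qquad A=A^T>0,\qquad A\Lambda+\Lambda A=BB^T,
\]
where $\Lambda={\rm diag}(\lambda_1,\lambda_2,\dots)$ contains the Hankel singular values in decreasing order. For $\lambda_\ell>\lambda_{\ell+1}$, the reduced model $\tilde H$ is formed from the leading blocks $\tilde A\in\mathbb R^{\ell\times\ell}$ and $\tilde B\in\mathbb R^{\ell\times m}$. It satisfies
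\begin{equation}\label{eq:bt}
\|H-\tilde H\|_{\mathcal H_\infty}\le2\sum_{j>\ell}\lambda_j .
\end{equation}
The standard argument based on the alternating directions implicit (ADI) iteration, cf.\ \cite{Pen}, shows that this bound decays uniformly in the mesh.

\begin{lemma}\label{lem:tail}
Under {\rm(A1)}, we have $\sum_{j>\ell}\lambda_j\le Ce^{-c\sqrt\ell}$ for all $\ell\ge0$.
\end{lemma}

\begin{proof}
For $N\ge0$, let $r(x)=\prod_{|j|\le N}\bigl((x-2^j)/(x+2^j)\bigr)^N$, which has degree $p=N(2N+1)$. Then $r(x)^2\le2^{-N}(x+x^{-1})$ for $x>0$. The ADI approximation $\Lambda-r(A)\Lambda r(A)$ has rank at most $mp$. Hence
\[
\sum_{j>mp}\lambda_j\le\tr\bigl(r(A)\Lambda r(A)\bigr)=\tfrac12\tr\bigl(B^TA^{-1}r(A)^2B\bigr)\le2^{-N}\tr\bigl(B^TB+B^TA^{-2}B\bigr).
\]
Both $B^TB=L^{-1}$ and $B^TA^{-2}B=R^{-1}Z'(0)R^{-1}$ are bounded independently of $h$.
\end{proof}

The loss and circuit errors behave differently.

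\begin{theorem}\label{th:bt}
Let $\tilde H$ be obtained by balanced truncation to order $\ell$.
\begin{enumerate}
\item[\rm(a)] For every FEM model \eqref{eq:foster} and every $\ell$ below the McMillan degree of $H$, we have $\sup_{\omega>0}\cE_2(\omega)=\infty$.
\item[\rm(b)] Assume {\rm(A1)} and {\rm(A2)}. Fix $0<\eps<1$, and let $\omega_*\le h^{-2}$ be sufficiently large. If $\cE_1\le\eps$ on $[0,\omega_*]$, then $\ell\ge c\log^2\omega_*$. Conversely, $\ell\ge C\log^2\omega_*$ implies $\cE_2\le\eps$ on $[0,\omega_*]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, we may assume that $\tilde B$ has full column rank, since otherwise both errors are infinite. The rows $b_j$ of $B$ satisfy $|b_j|^2=2\lambda_jA_{jj}>0$.

(a) It follows that $\tilde B^T\tilde B\ne B^TB$. Hence $\tilde Z(s)/s$ and $Z(s)/s$ have different limits at infinity, while $P$ is bounded.

(b) Choose orthonormal coordinates in which $\tilde B=[B_0^T,\,0]^T$ with $B_0$ nonsingular. Then
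\[
\tilde Z(s)=B_0^{-1}\bigl(sI+\tilde A_{11}-\tilde A_{12}(sI+\tilde A_{22})^{-1}\tilde A_{21}\bigr)B_0^{-T}
\]
has the form \eqref{eq:foster}, with finite poles of modulus at most $\|\tilde A\|$. If $\|\tilde A\|\le\sqrt{\omega_*}$, then $\tilde P(\omega_*)\le2\tilde P(\sqrt{\omega_*})$. Together with $\cE_1\le\eps$, this gives
\[
(1-\eps)P(\omega_*)\le2(1+\eps)P(\sqrt{\omega_*}),
\]
which contradicts \eqref{eq:Fbound} and \eqref{eq:Plow} for large $\omega_*$. Consequently,
\[
\sqrt{\omega_*}<\|\tilde A\|\le\tr\tilde A=\sum_{j\le\ell}\frac{|b_j|^2}{2\lambda_j}\le\frac{\tr L^{-1}}{2\lambda_\ell}.
\]
By \eqref{eq:bt} and Lemma~\ref{lem:tail},
\[
\|H-\tilde H\|_{\mathcal H_\infty}\le2\lambda_\ell^{1/2}\sum_j\lambda_j^{1/2}\le C\omega_*^{-1/4}.
\]

The reduced model is thus far more accurate than required at low frequencies, and this costs states. Indeed, on the imaginary axis,
\begin{equation}\label{eq:inv}
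\|\tilde Z-Z\|\le2\|Z\|^2\|H-\tilde H\|\qquad\text{if}\quad\|Z\|\,\|H-\tilde H\|\le\tfrac12,
\end{equation}
and $\|Z(i\omega)\|\le C(1+\omega)$. On $[a,b]=[\omega_*^{1/20},\omega_*^{1/10}]$, we obtain $\|\tilde P-P\|\le C\omega_*^{-1/20}$. By \eqref{eq:P}, condition \eqref{eq:sandwich} holds there with $\eta=C\omega_*^{-\alpha/20}$.

Apply Lemma~\ref{lem:alt} with $k=\omega_*^{-\alpha/100}$. For large $\omega_*$, we have $e_1(k)-\eta\ge k/2$ and $1/T\ge c\log\omega_*$. Hence
\[
\ell\ge cm\log\omega_*\Bigl(\bigl(\tfrac1{20}-\tfrac\alpha{25}\bigr)\log\omega_*-C\Bigr)-4m .
\]
Since $\alpha\le1/2$, this proves the lower bound.

Conversely, if $\ell\ge C\log^2\omega_*$, then $\|H-\tilde H\|_{\mathcal H_\infty}\le\omega_*^{-3}$ by Lemma~\ref{lem:tail}. Now \eqref{eq:inv} gives $\cE_2\le C/\omega_*$ on $[0,\omega_*]$.
\end{proof}

By Lemma~\ref{lem:circuit}, part (a) has a simple meaning for one winding. However small the bound \eqref{eq:bt} is, there are a frequency and a series capacitor for which the truncated model predicts an arbitrarily small fraction of the current. Part (b) shows that the method is also suboptimal at frequencies which the mesh resolves.

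\section{Computational Aspects}

The models in the proof of Theorem~\ref{th:main} use the spectral decomposition of $F$. In this section, we give two constructions that avoid it.

\subsection{Projection with Geometric Shifts}

Given shifts $s_1,\dots,s_p>0$, let the columns of $V$ be a basis of the joint column space of the matrices $(s_jM_{11}+S)^{-1}Y$. Up to a nonsingular right factor, each of these is the conductor block of the solution of the shifted system which starts the ADI iteration in \cite[Section~5]{KS}, taken with shift $-s_j$. Put
\begin{equation}\label{eq:gal}
\tilde Z(s)=R+sL+\tilde F(s),\qquad
\tilde F(s)=sY^TV\bigl(V^T(sM_{11}+S)V\bigr)^{-1}V^TY .
\end{equation}
This model has the form \eqref{eq:foster} and order at most $m(p+1)$. By Galerkin orthogonality, $0\le\tilde F(s)\le F(s)$ for $s>0$, and $F-\tilde F$ has a double zero at each shift.

\begin{theorem}
Assume {\rm(A1)} and {\rm(A2)}. Let $0<\eps<1$ and $T=\pi^2/\log(2\sqrt2/\eps+3)$. Take as shifts the points $e^{jT}\in[1,\kappa]$, $j\in\mathbb Z$, together with $N$ distinct points in each of $[1,2]$ and $[\kappa,2\kappa]$. If $N$ is large enough, independently of $h$ and $\omega_*$, then \eqref{eq:gal} satisfies $\cE_2(\omega)\le\eps$ for all $\omega\le\omega_*$. Its order is at most
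\[
\frac m{\pi^2}\log\Bigl(\frac{2\sqrt2}\eps+3\Bigr)\log\kappa+m(2N+2).
\]
\end{theorem}

\begin{proof}
The error $\cE_2$ is invariant under congruence, so we may assume $G=I$. The function $\tilde F$ also satisfies \eqref{eq:Fbound}, and its poles have modulus at most $Ch^{-2}$. On $\mathbb C\setminus(-\infty,0]$, we have $\re(\sqrt s/(s+x))>0$ for $x>0$. Hence $\phi=F/\sqrt s$ and $\tilde\phi=\tilde F/\sqrt s$ have nonnegative Hermitian parts, and
\[
\Theta=(\phi-I)(\phi+I)^{-1},\qquad\tilde\Theta=(\tilde\phi-I)(\tilde\phi+I)^{-1}
\]
are analytic contractions. Their values and first derivatives agree at the shifts.

We claim that there is $t$, independent of $N$, such that $\cE_2\le\eps$ on $[t,\kappa/t]$. Otherwise, there are models and frequencies with $\cE_2(\omega_n)>\eps$, $\omega_n\to\infty$ and $\omega_n/\kappa_n\to0$. Rescale $s$ by the power of $e^T$ nearest to $\omega_n$. By Montel's theorem and \eqref{eq:skin}, along a subsequence the rescaled $\Theta$ tends to zero locally uniformly. The rescaled $\tilde\Theta$ then tends to a contraction $\Theta_\infty$ with double zeros at all $e^{jT}$, $j\in\mathbb Z$. The Schwarz lemma in the variable $\sqrt s$ gives
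\[
-\log\|\Theta_\infty(i\omega)\|\ge2\sum_{j\in\mathbb Z}g\bigl(\tfrac12(\log\omega-jT)\bigr),\qquad
g(x)=\log\Bigl|\frac{e^{x+i\pi/4}+1}{e^{x+i\pi/4}-1}\Bigr| .
\]
The Fourier transform of $g$ is $\pi\sinh(\pi\xi/4)/(\xi\cosh(\pi\xi/2))$. With $q=e^{-\pi^2/T}$, Poisson summation bounds the right-hand side below by $\pi^2/T-2\sum_{j\ge1}q^j/j$. Thus $\|\Theta_\infty(i\omega)\|\le\eta:=q/(1-q)^2$. Using $\tilde\phi-I=2\tilde\Theta(I-\tilde\Theta)^{-1}$ with \eqref{eq:skin} and \eqref{eq:P}, we get
\[
\limsup\cE_2(\omega_n)\le\frac{2\sqrt2\,\eta}{1-\eta}=\frac{2\sqrt2}{q^{-1}-3+q}<\eps
\]
along the subsequence. This contradiction proves the claim.

By \eqref{eq:Fbound}, we can enlarge $t$ so that $\cE_2\le\eps$ on $[0,1/t]$. Frequencies $\omega\ge\kappa t$ occur only if $\kappa=h^{-2}$. In that case, $(F-\tilde F)(i\omega)$ varies by at most $C/(ht)$ on this range. By \eqref{eq:Plow}, this variation contributes at most $\eps/2$ to $\cE_2$ if $t$ is large. We now fix $t$.

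On $[1/t,t]\cup[\kappa/t,\kappa t]$, the Schwarz lemma for the additional shifts gives $\|\Theta-\tilde\Theta\|\le2\rho^N$ at $s=i\omega$, where $\rho<1$ depends only on $t$. Since
\[
\phi-\tilde\phi=\tfrac12(\phi+I)(\Theta-\tilde\Theta)(\tilde\phi+I),
\]
we have $\|(F-\tilde F)(i\omega)\|\le C\sqrt\omega\,\rho^N$ there. For large $N$, this is at most $\frac\eps2\lambda_{\min}(P(\omega))$. This covers all remaining frequencies.
\end{proof}

\subsection{A Circuit-Independent Error Bound}

A computable counterpart of \eqref{eq:bt} is obtained by balancing a different function. Neither (A1) nor (A2) is needed here. Take a minimal realization
\[
Z_p(s):=Z(s)-sL=D-B_p^T(sI+A_p)^{-1}B_p,\qquad A_p^{}=A_p^T>0 .
\]
By symmetry, its two positive real Riccati equations coincide and read
\[
A_p\Pi+\Pi A_p=(I+\Pi)B_p(2D)^{-1}B_p^T(I+\Pi).
\]
After an orthogonal transformation, the minimal solution is $\Pi={\rm diag}(\zeta_1,\zeta_2,\dots)$ with decreasing positive entries. Keeping the first $r$ states is positive real balanced truncation \cite{DP}. Adding $sL$ gives a passive model of order at most $m+r$.

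This truncation is known to have error at most $2\sum_{j>r}\zeta_j$ in the gap metric \cite{GO}. That bound uses a fixed reference impedance. We obtain a bound for all circuits by choosing the reference anew at each frequency.

\begin{theorem}
For any FEM model \eqref{eq:foster}, every reduced model of order $m+r$ satisfies $\sup_\omega\cE_2(\omega)\ge2\zeta_{r+1}$. If $\zeta_r>\zeta_{r+1}$ and $\tau=\sum_{j>r}\zeta_j<1/2$, then the model just described satisfies
\[
\sup_\omega\cE_2(\omega)\le\frac{4\tau}{1-2\tau}.
\]
\end{theorem}

\begin{proof}
If $\cE_2$ is bounded, then $\tilde Z_p=\tilde Z-sL$ is proper and has degree at most $r$. Write $U^\sim(s)=U(-s)^T$, and let $Z_p^{}+Z_p^\sim=U^\sim U=WW^\sim$, where $U$, $W$ and their inverses are proper and stable. The $\zeta_j$ are the Hankel singular values of the stable part of the phase matrix $(U^\sim)^{-1}W$, see \cite{Gre}. The function
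\[
(U^\sim)^{-1}(Z_p-\tilde Z_p)(W^\sim)^{-1}=(U^\sim)^{-1}W-(U^\sim)^{-1}(Z_p^\sim+\tilde Z_p^{})(W^\sim)^{-1}
\]
has norm $\cE_2(\omega)/2$ at $i\omega$. The last term has at most $r$ poles in the left half-plane. Hence the supremum norm is at least $\zeta_{r+1}$ by the Hankel norm approximation theorem \cite{Glo}.

For the upper bound, fix $\omega$ and put $Z_0=Z_p(i\omega)$ and $P_0=P(\omega)$. Replace the current $y$ and the voltage $u$ of $Z_p$ by the power waves \cite{Kur}
\[
w_+=(2P_0)^{-1/2}(u+Z_0^*y),\qquad w_-=(2P_0)^{-1/2}(u-Z_0y).
\]
They satisfy $|w_+|^2-|w_-|^2=2\re(y^*u)$. This static change of variables keeps the state $x$ and commutes with truncation. It produces a complex system $(\hat A,\hat B,\hat C,\hat D)$ from $w_+$ to $w_-$, which is asymptotically stable because $Z_p+Z_0^*$ has positive definite Hermitian part on the closed right half-plane.

By the two Riccati equations, both $x^*\Pi x$ and $x^*\Pi^{-1}x$ are storage functions for the supply rate $2\re(y^*u)$. Therefore
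\[
\hat A^*\Pi+\Pi\hat A+\hat C^*\hat C\le0,\qquad\hat A\Pi+\Pi\hat A^*+\hat B\hat B^*\le0 .
\]
Under these Lyapunov inequalities, truncation changes the transfer function by at most $2\tau$ in the $\mathcal H_\infty$-norm \cite[Chapter~4]{DuP}. At $i\omega$, the full transfer function vanishes. The truncated one equals $\Delta(\Delta+2I)^{-1}$, where $\Delta=P_0^{-1/2}(\tilde Z-Z)(i\omega)P_0^{-1/2}$. Thus $\|\Delta\|\le2\tau(\|\Delta\|+2)$, and $\|\Delta\|=\cE_2(\omega)$.
\end{proof}

\end{document}
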